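# Homomorphic Matrix Completion at One Sample per Key

Claude

*Autonomous unpublished manuscript*

## Abstract

In the homomorphic matrix completion scheme of Liu, Li and Wang, each of $n_2$ nodes holds part of a column of a $\mu$-incoherent rank-$r$ matrix. It masks this column with a random combination of $k$ public key vectors, and a server completes the masked matrix. Their bound charges each node order $k\log n_2$ samples for the mask, as do the optimal matrix completion theorems of 2026. First, we prove that a semidefinite program which uses the public key recovers the masked matrix exactly from
$$k+O\big(\sqrt{k\log n_2}+\mu r\log n_2\big)$$
expected samples per node. Second, we show that the coefficient one on $k$ is optimal and that neither of the other terms can be dropped. Finally, for square matrices and $k\ll n_2$, we show that any server that ignores the key needs about $2k$ samples per node.

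## 1 Introduction

Nuclear-norm minimization recovers an incoherent low-rank matrix from a small random set of entries [2]. Order $\mu r\log n$ samples per column are necessary [3]. After a sequence of improvements [4, 5, 6], Hariri [7] and Yan et al. [8] proved that this order is sufficient.

Liu, Li and Wang [1] proposed outsourcing the completion of $M\in\mathbb R^{n_1\times n_2}$, $n_1\le n_2$, by uploading entries of $\overline M=M+KR$. Here $K\in\mathbb R^{n_1\times k}$ is public and $R$ is private. Their main result is that completion commutes with decryption if more entries are sampled.

The available bounds treat $\overline M$ as an arbitrary matrix of rank $\bar r=r+k$ and coherence $\bar\mu$. They multiply $k$ by a logarithm and become vacuous when $k\gg n_1/\log n_2$. Identifiability results for generic matrices avoid this product [9], but they use order $\bar r n_1$ columns and give no efficient decoder.

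| Result | Expected samples per node |
|---|---|
| [1, Corollary 1] | $C(\mu r+k+\log n_2)\log n_2$ |
| [7, 8] applied to $\overline M$ | $C\bar\mu\bar r\log n_2\ \ge\ Ck\log n_2$ |
| **Theorem 1 (sufficient)** | $k+C(\sqrt{k\log n_2}+\mu r\log n_2)$ |
| **Theorem 2 (necessary if $\log n_2\le k\le n_1/4$)** | $k+\frac15\sqrt{k\log n_2}$ |

We keep the encryption and decryption of [1] and change only the server's solver. Keys of dimension $O(\mu r\log n_2)$ then cost a constant factor. Larger keys cost asymptotically one sample per key vector, even when $k$ is close to $n_1$. The case $k=0$ is the theorem of [7, 8]; our contribution is the dependence on $k$.

Several tools come from earlier work. Discounting a known subspace in the nuclear norm appears in [10, 11]. Volume sampling and its unbiased estimators are taken from Dereziński and Warmuth [12]. Gaussian comparison through Stahl's theorem [13] is a method of Tropp [14].

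## 2 The Masked Completion Problem

### 2.1 Notations and Preliminaries

Put $n=n_1\le n_2$ and $L=\log n_2$, with $n_2\ge2$. For a matrix $X$, $X_j$ is its $j$-th column and $\|X\|$ is its spectral norm. For a set $A$, $X_A$ is $X$ with the rows outside $A$ set to zero, and $\mathbb R^A$ is the space of vectors supported on $A$. The orthogonal projection onto a subspace $H$ is $P_H$.

Fix $M=U\Sigma V^\top$ of rank $r\ge1$. It is *$\mu$-incoherent* if the rows $u_i$ of $U$ and $v_j$ of $V$ satisfy
$$\|u_i\|^2\le \mu r/n,\qquad \|v_j\|^2\le\nu:=\mu r/n_2 .$$
Let $T=\{UA^\top+BV^\top\}$ be the tangent space, with projection $\mathcal P_T$.

The proofs use a small parameter $\varepsilon$, fixed in (2). *With high probability* (w.h.p.) means with failure probability at most $n_2^{-b}$ for any prescribed $b$. The constants $C$, the constants in $\lesssim$, and the required smallness of $\varepsilon$ depend only on $b$. Union bounds over polynomially many events are implicit.

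We use the following standard facts [15, 16], in dimensions polynomial in $n_2$.

- **Matrix Chernoff.** Let $0\preceq X_j\preceq\varrho I$ be independent, and let $\sum\mathbb EX_j$ have spectrum in $[\lambda_-,\lambda_+]$. W.h.p. $\sum X_j$ has spectrum in $[\frac34\lambda_--C\varrho L,\ \frac32\lambda_++C\varrho L]$.
- **Freedman.** A matrix martingale started at zero, with increments bounded by $\varrho$ and both predictable variations bounded by $\sigma^2$, has norm $\lesssim\sigma\sqrt L+\varrho L$ w.h.p.
- **Random subspaces.** For $t\ge L$, the projection of a fixed unit vector onto a uniform $t$-dimensional subspace of $\mathbb R^m$ has squared norm $(1\pm C\sqrt{L/t})\,t/m$ w.h.p. A 1-Lipschitz function on the sphere or on $SO(m)$ is w.h.p. within $C\sqrt{L/m}$ of its mean.

We also use the usual bounds for $\chi^2$ variables and for singular values of Gaussian matrices.

### 2.2 Problem Formulation

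Each entry lies in $\Omega$ independently with probability $p$, written $\Omega\sim\mathrm{Ber}(p)$. Node $j$ observes the rows $\Omega_j$ of $M_j$. The key $K$ is standard Gaussian and independent of $\Omega$; its span is thus uniform, as in the analysis of [1]. The server must output $\overline M=M+KR$ from $K$, $\Omega$ and $\mathcal P_\Omega(\overline M)$.

## 3 A Key-Aware Framework

### 3.1 The Idea: Completing Modulo the Key

The server knows $K$, so it need not learn those $k$ directions. With $H=\operatorname{span}(K)^\perp$, it solves
$$\min_X\ \|P_HX\|_*\quad\text{subject to}\quad\mathcal P_\Omega(X)=\mathcal P_\Omega(\overline M).\tag{1}$$
This semidefinite program uses neither $r$ nor $\mu$.

Eliminating $R_j$ leaves $|\Omega_j|-k$ linear measurements of column $j$, each involving more than $k$ entries. Splitting a column's samples into independent batches, as in golfing [4], would therefore cost $k$ samples per batch. Our analysis pays this cost once.

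### 3.2 The Scheme

1. The server publishes $K$.
2. Node $j$ draws $R_j\sim\mathcal N(0,\sigma^2I_k)$, $\sigma>0$, and uploads $M_j+KR_j$ on $\Omega_j$.
3. The server solves (1) and returns column $j$ to node $j$.
4. Node $j$ subtracts $KR_j$.

Only step 3 differs from [1]. We make no new privacy claim: in either version, a successful server learns $P_HM$.

## 4 The Homomorphism Property Holds at One Sample per Key

**Overview.** Lemma 1 reduces recovery to a dual certificate. Lemma 2 builds a plaintext certificate on a quarter of the samples. Lemma 3 makes it orthogonal to the key, which creates small entries outside $\Omega$. Lemma 4 removes those entries by adding centered noise, and Lemma 5 restores the linear constraints. The lemmas are proved in Appendix B.

Put $d=pn$ and $s=d-k$. Throughout the lemmas assume
$$\sqrt{dL}+\mu rL\le\varepsilon s.\tag{2}$$
Let $F=\operatorname{span}(U,K)^\perp$ and $N=\dim F=n-k-r$. Then $N\ge s/2$ and $n\le N+d$. Let $\widetilde U$ be the polar factor of $P_HU\Sigma$, so that $\widetilde UV^\top$ is the polar factor of $P_HM$.

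### 4.1 A Sufficient Condition

**Lemma 1.** *Write $D^\perp=P_FD(I-VV^\top)$. Suppose that*

*(a) $\mathcal P_\Omega(D)=0$ and $D^\perp=0$ imply $D=0$;*

*(b) some $W=W^\perp$ with $\|W\|<1$ makes $\widetilde UV^\top+W$ supported on $\Omega$.*

*Then, for every $R$, $\overline M$ is the unique solution of (1).*

Our argument does not use the inclusion of the rank-descent cone in $T$ invoked in [1]. That inclusion fails for $M=e_1e_1^\top$ and the direction $e_2e_2^\top-M$.

### 4.2 From Plaintexts to Cyphertexts

Generate $\Omega$ in two stages. First draw $\Omega'\sim\mathrm{Ber}(p/4)$. Then add each remaining entry with probability $q=3p/(4-p)$. By Chernoff bounds, w.h.p., for all $i$ and $j$,
$$\big||\Omega'_j|-\tfrac d4\big|\lesssim\sqrt{dL},\qquad \sum_{i\in\Omega'_j}u_iu_i^\top\preceq\tfrac12I,\qquad\sum_{j:\,i\in\Omega'_j}1\le pn_2,\qquad\sum_{j:\,i\in\Omega'_j}v_jv_j^\top\preceq pI.\tag{3}$$

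**Lemma 2.** *Fix $\Lambda\in\mathbb R^{r\times r}$. Using only first-stage randomness, one can w.h.p. construct $Y^0=U\Lambda V^\top+W^0$ supported on $\Omega'$, with $W^0\in T^\perp$ and*
$$\|W^0\|\lesssim\|\Lambda\|\sqrt\varepsilon,\qquad\max_j\|W^0_j\|^2\lesssim\|\Lambda\|^2\nu/p .$$

For $\Lambda=I$, certificates at this sampling rate are due to [7, 8]. We need a general $\Lambda$ and the column bound, so we give a separate construction.

**Lemma 3.** *There is a deterministic $\Lambda$, with $\|\Lambda\|^2\lesssim N/n$, for which the following holds. Fix $Y^0$ as in Lemma 2 and put*
$$X=\widetilde UV^\top+\frac{n-r}{N}P_FW^0 .$$
*For every $j$ and every fixed unit vector $z$, w.h.p. over $K$,*
$$\|X-\widetilde UV^\top\|\lesssim\sqrt\varepsilon,\qquad\|X_j-Y^0_j\|^2\lesssim\nu,\qquad\langle z,X_j-Y^0_j\rangle^2\lesssim\nu L/n .$$

### 4.3 Returning to the Observed Entries

Let $\mathcal F$ be generated by $K$ and the first-stage randomness.

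**Lemma 4.** *There are random vectors $\xi_j\in F$, each drawn from $\mathcal F$, $\Omega_j$ and its own independent randomness, such that*
$$\mathbb E[\xi_j\mid\mathcal F]=0,\qquad\|\xi_j\|^2\lesssim\frac{\nu N}s,\qquad\mathbb E[\xi_j\xi_j^\top\mid\mathcal F]\preceq\frac{C\nu L}{s}\big(I+p^{-1}I_{\Omega'_j}\big).$$
*W.h.p., $X_j+\xi_j$ is supported on $\Omega_j$.*

**Lemma 5.** *Let $\Xi=[\xi_1,\dots,\xi_{n_2}]$. W.h.p., condition (a) of Lemma 1 holds, and there is a matrix $Z$ supported on $\Omega$, with columns in $F$, such that*
$$ZV=\Xi V,\qquad \|\Xi\|+\|Z\|\lesssim\sqrt\varepsilon .$$

### 4.4 Sample Complexity

**Theorem 1.** *For each $\beta>0$ there is a constant $C_\beta$ with the following property. Let $M$ be a fixed $\mu$-incoherent rank-$r$ matrix, let $k\ge0$, and let $p\le 1$ satisfy*
$$pn_1\ \ge\ k+C_\beta\big(\sqrt{k\log n_2}+\mu r\log n_2\big).\tag{4}$$
*With probability at least $1-n_2^{-\beta}$ over $K$ and $\Omega$, simultaneously for all $R\in\mathbb R^{k\times n_2}$, the unique solution of (1) is $M+KR$.*

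*Proof.* Since $\sqrt{dL}\le\sqrt{kL}+\sqrt{sL}$, (4) implies (2) when $C_\beta$ is large. By Lemmas 2–5, w.h.p. $X+\Xi-Z$ is supported on $\Omega$. The matrix $W=X-\widetilde UV^\top+\Xi-Z$ has columns in $F$, satisfies $WV=0$, and has norm at most $C\sqrt\varepsilon<1$. Apply Lemma 1. ∎

Applying the theorem a second time, with $k=0$, gives the homomorphism property.

**Corollary 1.** *Under (4), with probability at least $1-2n_2^{-\beta}$, the decrypted solution of (1) and the nuclear-norm completion of the plaintext both equal $M$.*

## 5 The Price Cannot Be Lowered

A *server* is any measurable, possibly randomized, decoding rule. It succeeds if it outputs $\overline M$. The private keys are drawn as in Section 3.2. The proofs are in Appendix C.

**Theorem 2.** *Fix any $M$.*

*(i) Suppose $n_2$ is large, $L\le k\le n_1/4$, and $pn_1\le k+\frac15\sqrt{kL}$. Then every server succeeds with probability at most $e^{-\sqrt{n_2}}$.*

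*(ii) For $1\le k\le n_1$, a server that does not use $K$ succeeds with probability at most $\mathbb P\{|\Omega|\ge k(n_1+n_2-k)\}$.*

For square matrices with $\mu rL\ll k\ll n$, part (ii) forces $(2-o(1))k$ samples per node, whereas (1) needs $(1+o(1))k$. Thus no theorem on ordinary completion of $\overline M$ can yield Theorem 1.

**Corollary 2.** *Let $n_1=n_2=n$ be large, $k\le n/4$ and $\mu rL\le n$. Let $d^*$ be the infimum of the values $pn$ at which some server succeeds with probability at least $0.9$ for every $\mu$-incoherent rank-$r$ matrix. Then:*

- *$d^*\asymp k+\mu rL$;*
- *$d^*=(1+o(1))k$ if $k/(\mu rL)\to\infty$;*
- *$d^*-k\asymp\sqrt{kL}$ if $k\ge(\mu r)^2L$.*

## 6 Conclusion and Future Work

The sampling cost of a public rank-$k$ mask is additive, with leading coefficient one, and a convex program attains it. We have not optimized $C_\beta$. The order of the excess $d^*-k$ remains open when $\mu rL\ll k\ll(\mu r)^2L$.

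## A Preliminaries

### A.1 Volume Sampling

Let $\mathcal B\subseteq\mathbb R^m$ have codimension $\ell$ and orthonormal basis $B$. For $A\subseteq[m]$, let $\Pi_A$ project onto $\mathbb R^A\cap\mathcal B^\perp$.

The *volume chain* [12] starts at $A_\ell=[m]$. Writing $\Pi_t=\Pi_{A_t}$, it obtains $A_{t-1}$ by deleting $i$ with probability $(\Pi_t)_{ii}/t$. Then
$$\Pi_{t-1}=\Pi_t-\Pi_te_ie_i^\top\Pi_t/(\Pi_t)_{ii}.$$
So $\Pi_t$ has rank $t$, and $A_t$ has size $a_t=m-\ell+t$. Each deletion multiplies $\det(B_{A_t}^\top B_{A_t})$ by $(\Pi_t)_{ii}$. Telescoping these factors and averaging the update give
$$\mathbb P(A_t=A)=\binom\ell t^{-1}\det(B_A^\top B_A),\qquad\mathbb E\Pi_t=\frac t\ell P_{\mathcal B^\perp}.\tag{5}$$

Let $\psi_Ax$ be the shortest vector in $\mathbb R^A\cap(x+\mathcal B^\perp)$; it is linear in $x$. For $t\ge2$ put
$$x_t=\psi_{A_t}x+\frac\ell t\Pi_tx,\qquad\hat x_t=\psi_{A_t}x+\frac\ell{t-1}\Pi_tx .$$
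On deleting $i$, both $\psi_{A_t}x$ and $\Pi_tx$ are updated by the map $y\mapsto y-y_i\Pi_te_i/(\Pi_t)_{ii}$. Hence
$$x_{t-1}=\hat x_t-\hat x_{t,i}\,\Pi_te_i/(\Pi_t)_{ii}.\tag{6}$$
Its conditional mean is $\hat x_t-\Pi_t\hat x_t/t=x_t$. Thus, as $t$ decreases, $x_t$ is a martingale in $x+\mathcal B^\perp$ started at $x$, and
$$\operatorname{Cov}(x_{t-1}\mid A_t)\preceq\frac1t\sum_{i:(\Pi_t)_{ii}>0}\frac{\hat x_{t,i}^2}{(\Pi_t)_{ii}}\,\Pi_te_ie_i^\top\Pi_t.\tag{7}$$

Now let $n/2\le m\le n$. Fix an $r$-dimensional subspace $\mathcal U$ with an orthonormal basis $Q$ whose rows have squared norm at most $2\mu r/n$. Take $\mathcal B=\mathcal U\oplus\mathcal K$, where $\mathcal K$ is a uniform $\kappa$-dimensional subspace of $\mathcal U^\perp$. Other random variables may be generated along with $\mathcal K$, before the chain is run.

Put $t_0=\lceil s/4\rceil$. Call $A$ *regular* if $Q_A^\top Q_A\succeq\frac{|A|}{4m}I$.

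**Lemma 6.** *Let $t_0\le t\le\ell$.*

*(a) A statement that holds w.h.p. for every fixed regular set of size $a_t$ holds w.h.p. for $A_t$. In particular, w.h.p.,*
$$(\Pi_t)_{ii}\ge(1-\delta_t)\frac t{a_t}\quad(i\in A_t),\qquad\delta_t=C\Big(\sqrt{L/t}+\frac{\mu r}{a_t}\Big)\le\frac12.\tag{8}$$

*(b) Let $\omega\subseteq[m]$ be an independent $\mathrm{Ber}(q')$ set, with $a_{t_0}\le\min(d,q'm)-s/10$. The chain can be drawn from $(\mathcal K,\omega)$ so that it has the volume law given $\mathcal K$, and $A_{t_0}\subseteq\omega$ w.h.p.*

*(c) Suppose the law of $(\mathcal K,x)$ is invariant under orthogonal maps fixing $\mathcal U$ pointwise. Suppose also that, for each fixed unit $z$, w.h.p. $\|x\|^2\lesssim\nu$ and $\langle z,x\rangle^2\lesssim\nu L/n$. Then w.h.p.*
$$\|\hat x_t\|^2\le C\nu\ell/t,\qquad\|\hat x_t\|_\infty^2\le C\nu L\ell/(ta_t).\tag{9}$$

*Proof.* (a) Write $a=a_t$ and $\mathcal R=\mathbb R^A\cap\mathcal U^\perp$. For an orthonormal basis $K_0$ of $\mathcal K$,
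$$\det(B_A^\top B_A)=\det(Q_A^\top Q_A)\,\Delta_A,\qquad\Delta_A=\det(K_0^\top P_{\mathcal R}K_0).$$
When $Q_A$ has full rank, $\dim\mathcal R=\kappa+t$. By Gram–Schmidt, $\Delta_A$ is then a product of independent $\mathrm{Beta}(\frac{t+i}2,\frac{\ell-t}2)$ variables, $1\le i\le\kappa$. Its law does not depend on $A$, and
$$\frac{\mathbb E\Delta_A^2}{(\mathbb E\Delta_A)^2}\le\prod_{i=1}^\kappa\Big(1+\frac2{t+i}\Big)\le n^2.$$
By (5), conditioning on $A_t=A$ changes the underlying law by the density $\Delta_A/\mathbb E\Delta_A$. By Cauchy–Schwarz, an event of probability $\zeta$ has conditional probability at most $n\sqrt\zeta$.

The marginal law of $A_t$ is proportional to $\det(Q_A^\top Q_A)$. By Cauchy–Binet, it is the law of a random $r$-set together with $a-r$ uniformly chosen other elements. Such a set can be coupled to contain a uniform $(a-r)$-subset of $[m]$, and hence w.h.p. a $\mathrm{Ber}(a/2m)$ set. Matrix Chernoff shows that $A_t$ is regular w.h.p. This proves the first claim.

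For fixed regular $A$ and $i\in A$, we have $(P_{\mathcal R})_{ii}\ge1-C\mu r/a$. The range of $\Pi_A$ is a uniform $t$-dimensional subspace of $\mathcal R$. This gives (8).

(b) Given $\mathcal K$, run the chain in continuous time, deleting $i$ at rate $a_t(\Pi_t)_{ii}/(t(1-\delta_t))$. The holding times are independent exponentials with means $(1-\delta_t)/a_t$. With $a=a_{t_0}$,
$$\sum_{t>t_0}\frac1{a_t}\ge\log\frac ma-\frac1a,\qquad\sum_{t>t_0}\frac{\delta_t}{a_t}\lesssim\sqrt{\frac La}+\frac{\mu r}a,\qquad\sum_{t>t_0}\frac1{a_t^2}\le\frac1a .$$
Apply the lower-tail bound for sums of independent nonnegative variables, and use (2) and $s/4\le a\le d$. W.h.p. the time to reach $t_0$ is at least
$$\log(m/a)-C\varepsilon s/a\ \ge\ \log\frac m{a+s/10}\ \ge\ \log(1/q').$$

While (8) holds, every deletion rate is at least one. Realize each as the sum of a unit-rate clock attached to $i$ and a supplementary clock. If (8) fails, continue with fresh clocks. The unit clocks still silent at time $\log(1/q')$ form a $\mathrm{Ber}(q')$ set that is independent of $\mathcal K$ and contains $A_{t_0}$ w.h.p. Draw the chain from its conditional law given $\mathcal K$ and given that this set is $\omega$.

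(c) By (a), we may fix a regular $A$ of size $a=a_t$. Write $\hat x_t=y+P_{\mathcal R}\hat x_t$, where $y=Q_A(Q_A^\top Q_A)^{-1}Q^\top x$. Each $y_i$ is a fixed linear functional of $x$ with squared norm $\lesssim n\mu r/a^2$. So w.h.p.
$$\|y\|_\infty^2\lesssim\nu L\mu r/a^2,\qquad\|y\|^2\lesssim\nu L\mu r/a.\tag{10}$$
Since $\psi_Ay=y$ and $x-y\perp\mathcal U$,
$$\psi_Ax=y+\psi_Az_1-\psi_Az_2,\qquad z_1=P_{\mathcal U^\perp}x,\quad z_2=P_{\mathcal U^\perp}y .$$
For $z\perp\mathcal U$, $\psi_Az$ is the shortest vector in $\mathcal R$ having the same projection onto $\mathcal K$ as $z$.

Rotate $(\mathcal K,x)$ by an independent uniform orthogonal map of $\mathcal U^\perp$, and condition on the unrotated pair. Then $y$ and $z_2$ are fixed, and $z_2\perp\mathcal R$. For a Gaussian basis $G$ of the rotated $\mathcal K$, the vector $G^\top z_2$ is independent of the Wishart matrix $G^\top P_{\mathcal R}G$. Therefore $\|\psi_Az_2\|^2$ has the law of $\|z_2\|^2\chi^2_\kappa/\chi^2_{t+1}$. By (10), it is w.h.p. $\lesssim\nu L\mu r/t\le\nu$.

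For the remaining terms, keep the pair fixed and rotate $\mathcal R$ instead. Put $w=P_{\mathcal K}z_1$. If $w=0$, then $\psi_Az_1=0$. Otherwise $\mathcal R'=\mathcal R\cap(\mathcal B^\perp\oplus\mathbb Rw)$ is a uniform $(t+1)$-dimensional subspace of an $(\ell+1)$-dimensional space. So w.h.p.
$$\|\psi_Az_1\|^2=\|w\|^4/\|P_{\mathcal R'}w\|^2\lesssim\nu\ell/t.$$
Likewise $\|\Pi_Ax\|^2\lesssim\nu t/\ell$. This proves the first bound in (9).

By invariance, $P_{\mathcal R}\hat x_t$ is spherically symmetric in $\mathcal R$. Its coordinates are therefore w.h.p. at most $C\sqrt{L/a}$ times its norm. With (10), this proves the second bound. ∎

### A.2 Gaussian Comparison

The following is a form of the comparison principle in [14], with a proof for completeness.

**Lemma 7.** *Let $X^{(j)}$ be independent centered $n\times n_2$ matrices with $\|X^{(j)}\|\le\varrho$. Let $\mathsf G$ be a centered Gaussian matrix such that, for all $D$,*
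$$\operatorname{Var}\Big\langle\sum_j X^{(j)},D\Big\rangle\le\operatorname{Var}\langle\mathsf G,D\rangle\le\sigma^2\|D\|_F^2 .$$
*Then w.h.p. $\|\sum_j X^{(j)}\|\lesssim\operatorname{Med}\|\mathsf G\|+\sigma\sqrt L+\varrho L$.*

*Proof.* Pass to symmetric dilations. Let $f(Y)=\operatorname{tr}e^{\theta Y}$, with $\theta=\min(1/\varrho,\sqrt L/\sigma)$. Stahl's theorem [13] represents $u\mapsto f(Y+uX)$ as $\int e^{u\lambda}$ against a positive measure on the convex hull of the spectrum of $\theta X$. Since $e^\lambda-1-\lambda\le\lambda^2$ on $[-1,1]$,
$$f(Y+X)-f(Y)-f'(Y)[X]\le f''(Y)[X,X]\qquad(\|X\|\le\varrho).$$

Let $\mathsf P_u$ be the compound Poisson process that adds independent copies of each $X^{(j)}$ at rate one. Let $\mathsf B_u$ be an independent Brownian motion with covariance $2u\sum_j\operatorname{Cov}X^{(j)}$. Comparing the two generators by the inequality above shows that $\mathbb Ef(\mathsf P_u+\mathsf B_{1-u})$ is nonincreasing in $u$.

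Take $X^{(j)}$ as its own first copy. Then $\mathbb E[\mathsf P_1\mid(X^{(j)})_j]=(1-e^{-1})\sum_jX^{(j)}$. Convexity of $f$ and Gaussian concentration give
$$\mathbb Ef\Big((1-e^{-1})\sum_jX^{(j)}\Big)\le\mathbb Ef(\sqrt2\,\mathsf G)\le2n_2\exp\big(\sqrt2\,\theta\,\mathbb E\|\mathsf G\|+\theta^2\sigma^2\big).$$
Conclude by Markov's inequality and $\mathbb E\|\mathsf G\|\le\operatorname{Med}\|\mathsf G\|+C\sigma$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 1

This is the duality argument of [2]. Let $D\ne0$ vanish on $\Omega$. Test $P_H(M+D)$ against $\widetilde UV^\top$ plus the polar factor of $D^\perp$, a sum of norm one. By (b), $\langle\widetilde UV^\top,D\rangle=-\langle W,D^\perp\rangle$, so
$$\|P_H(M+D)\|_*-\|P_HM\|_*\ge(1-\|W\|)\|D^\perp\|_* .$$
The right side is positive by (a). Finally, $P_H\overline M=P_HM$ for every $R$. ∎

### B.2 Proof of Lemma 2

Assume $\|\Lambda\|=1$, and put $\theta^2=\mu r/n$ and $\rho=\mu r/d\le\varepsilon/L$. As in [5], we track rows, columns and entries together. Call each of these a *group* $g$, with scale $\theta_g$ equal to $\theta$, $\sqrt\nu$ or $\theta\sqrt\nu$, respectively. Put $\|Z\|_\sharp=\max_g\|Z_g\|/\theta_g$, so that $\|U\Lambda V^\top\|_\sharp\le1$.

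Let $E_e$ be the matrix unit at $e=(i,j)$, and let $\phi_e=\mathcal P_TE_e$. Then:

- row $i'$ of $\phi_e$ has squared norm at most $\langle u_{i'},u_i\rangle^2+\nu1_{i'=i}$;
- column $j'$ has squared norm at most $\langle v_{j'},v_j\rangle^2+\theta^21_{j'=j}$;
- entry $e'$ equals $\langle\phi_e,\phi_{e'}\rangle$, and $\|\phi_e\|_F^2\le2\theta^2$.

Since $\nu\le\theta^2\le1$, every matrix $c$ therefore satisfies
$$|c_e|\,\|\phi_e\|_\sharp\le2\theta^2\|c\|_\sharp,\qquad\sum_ec_e^2\|(\phi_e)_g\|^2\le2\theta^2\theta_g^2\|c\|_\sharp^2.\tag{11}$$

**Construction.** Realize $\Omega'$ by a Poisson number of independent uniform draws. W.h.p. there are at least $m_0=\lfloor pnn_2/8\rfloor$ draws. For a large constant $\lambda$, set
$$\eta=\lambda L/m_0,\qquad\tau=\eta nn_2,\qquad\delta=\tau\theta^2\asymp\lambda\rho L.$$
Then $\eta\le\delta$, and $\delta$ is small when $\varepsilon$ is small.

Start from $Y=0$ and $Z=U\Lambda V^\top$. At each of $m_0$ steps, define
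$$z_g=L\|Z_g\|/\theta_g,\qquad z(e)=\max_{g\ni e}z_g,\qquad c_e=Z_e/(1+z(e)).$$
Thus $\|c\|_\sharp\le1/L$. Let $c'$ be $c$ with the previously drawn entries set to zero. For the next draw $e$, put $\zeta=\tau c'_eE_e-\eta c'$ and update
$$Y\leftarrow Y+\eta c+\zeta,\qquad Z\leftarrow Z-\eta c-\mathcal P_T\zeta .$$
The $\zeta$ are martingale differences, $Y$ is supported on the drawn entries, and
$$Y+Z=U\Lambda V^\top+\mathcal P_{T^\perp}\textstyle\sum\zeta.\tag{12}$$

**Decay of $Z$.** Consider the potential
$$\Psi=\sum_g\frac{\theta_g^2}{L^2}(\cosh z_g-1)=\sum_eZ_e^2\sum_{g\ni e}\frac{\cosh z_g-1}{z_g^2}\ \ge\ \|Z\|_F^2 .$$
Each entry lies in three groups, and $\tanh(z/2)\le2z/(1+z)$. Hence
$$\langle\nabla\Psi,c\rangle\ge\sum_eZ_e^2\frac{\sinh z(e)}{z(e)(1+z(e))}\ge\Psi/6 .$$
Let $\Delta$ be the increment of $Z$. By (11), with absolute constants and expectations conditional on the past,
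$$L\|\Delta\|_\sharp\le C\delta\le1,\qquad\mathbb E\|\Delta_g\|^2\le C\eta\delta\,\theta_g^2/L^2,\qquad\mathbb E\|\Delta\|_F^2\le C\eta\delta\|Z\|_F^2 .$$
The second-order Taylor remainder of $\Psi$ is at most $C\sum_g\cosh(z_g)\|\Delta_g\|^2$. Writing $\cosh=(\cosh-1)+1$ bounds its mean by $C\eta\delta\Psi$.

Thus each step multiplies $\mathbb E\Psi$ by at most $1-\eta/12$. Initially $\Psi\lesssim n_2^3$. For large $\lambda$, the final $Z$ therefore has $\|Z\|_F\le n_2^{-3}$ w.h.p.

**Norms.** The increments $\zeta$ have norm $\lesssim\rho$. Both predictable variations are at most $m_0\eta\delta/L^2\lesssim\rho$. Freedman's inequality gives $\|\sum\zeta\|\lesssim\sqrt{\rho L}\le\sqrt\varepsilon$.

In column $j$ of $Y$, the terms $\eta(c-c')$ have total norm at most $\lambda\sqrt\nu$. The nonzero terms $\tau c'_eE_e$ occupy distinct entries. Their squares are each $\lesssim\rho\nu/p$, with predictable sum $\lesssim\nu/p$. Freedman's inequality gives $\|Y_j\|^2\lesssim\nu/p$.

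Finally, matrix Chernoff gives $\mathcal P_T\mathcal P_{\Omega'}\mathcal P_T\succeq p/8$ on $T$. Set
$$Y^0=Y+\mathcal P_{\Omega'}(\mathcal P_T\mathcal P_{\Omega'}\mathcal P_T)^{-1}\mathcal P_TZ.$$
The added term has Frobenius norm at most $\sqrt{8/p}\,n_2^{-3}$. By (12), $Y^0$ has the required properties. ∎

### B.3 Proof of Lemma 3

**The polar factor.** Put $\alpha^2=(n-k)/n\asymp N/n$ and $D=(U^\top P_HU)^{1/2}$. Since $n-k\ge s\gg r+L$, w.h.p. $D$ lies in the convex set $\mathcal C=\{\frac\alpha2I\preceq D\preceq2\alpha I\}$. Moreover $U^\top\widetilde U=\Phi(D):=DO$, where $D\Sigma=O\Upsilon$ is the polar decomposition.

The map $\Phi$ is Lipschitz on $\mathcal C$ in Frobenius norm, uniformly in $\Sigma$. To see this, differentiate along a segment, and put $E=O^\top\dot DD^{-1}O$ and $J=O^\top\dot O$. Then
$$J\Upsilon+\Upsilon J=E\Upsilon-\Upsilon E^\top .$$
In an eigenbasis of $\Upsilon$, this gives $|J_{ab}|\le|E_{ab}|+|E_{ba}|$. Hence $\|\dot O\|_F\le4\|\dot D\|_F/\alpha$ and $\|\dot\Phi\|_F\le9\|\dot D\|_F$.

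Extend $\Phi$ by first projecting onto $\mathcal C$, and define $\Lambda=\mathbb E\Phi(D)$. Then $\|\Lambda\|\le2\alpha$. The map $Y\mapsto(Y^\top Y)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [17]. So $\Phi(D)$ is an $O(1)$-Lipschitz function of a uniform rotation generating $H$.

The vector $(I-UU^\top)\widetilde Uv_j$ is spherically symmetric in $\operatorname{span}(U)^\perp$, with norm at most $\sqrt\nu$. Concentration on $SO(n)$ and on the sphere gives, w.h.p.,
$$\|(\widetilde U-U\Lambda)v_j\|^2\lesssim\nu,\qquad\langle z,(\widetilde U-U\Lambda)v_j\rangle^2\lesssim\nu L/n.\tag{13}$$

**The columns.** Let $\gamma=(n-r)/N$ and $w=W^0_j$, so that $\|w\|^2\lesssim\nu N/d$. The space $F$ is uniform in $\operatorname{span}(U)^\perp$. Therefore
$$\gamma P_Fw-w=(\gamma\vartheta-1)w+\gamma\sqrt{\vartheta(1-\vartheta)}\,\|w\|\,g,$$
where $\vartheta\sim\chi_N^2/(\chi^2_N+\chi^2_k)$ and $g$ is a uniform unit vector orthogonal to $U$ and $w$. The $\chi^2$ tail bounds and $k+L\le d$ give, w.h.p.,
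$$\vartheta\lesssim N/n,\qquad1-\vartheta\lesssim d/n,\qquad(\gamma\vartheta-1)^2\lesssim dL/(Nn).$$
So the first term has squared norm $\lesssim\nu L/n$. The second has squared norm $\lesssim\nu$, and its squared inner product with $z$ is $\lesssim\nu L/n$. Adding (13) proves both column bounds.

**The spectral norm.** W.h.p.,
$$\|P_FW^0\|\lesssim\sqrt{N/n}\,\|W^0\|+\|W^0\|_F/\sqrt n.$$
This is trivial if $N\ge n/4$. Otherwise a Gaussian basis $G$ of $F$ has smallest singular value $\gtrsim\sqrt n$, and $\|G^\top W^0\|\lesssim\sqrt N\|W^0\|+\|W^0\|_F$.

Since $\|W^0\|_F^2\lesssim\mu rN/d$ and $n/(Nd)\le3/s$, we obtain $\gamma\|P_FW^0\|\lesssim\sqrt\varepsilon+\sqrt{\mu r/s}\lesssim\sqrt\varepsilon$. ∎

### B.4 Proof of Lemma 4

Fix a first-stage outcome satisfying (3) and Lemma 2; for other outcomes set $\xi_j=0$. Put $S=\Omega'_j$ and $m=|S^c|\ge n/2$. By (3), $\mathcal U=\operatorname{span}(U_{S^c})$ satisfies the assumption of Appendix A.1.

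**Reusing the first-stage samples.** Let $h=|S|-r$ if $k>d/2$, and $h=0$ otherwise. Then $h\le0.6k$. Let $E$ have $h$ orthonormal columns in $\mathbb R^S\cap\operatorname{span}(U)^\perp$. The $k\times h$ Gaussian matrix $\Gamma=K^\top E$ is independent of $K_{S^c}$. Define
$$\mathcal B=\mathcal U+K_{S^c}\ker\Gamma^\top\subseteq\mathbb R^{S^c},\qquad\Theta=E\Gamma^+K_{S^c}^\top,$$
with $\Theta=0$ if $h=0$. Then $\mathcal B=\mathcal U\oplus\mathcal K$, where $\mathcal K$ is uniform of dimension $\kappa=k-h$.

If $y\in\mathbb R^{S^c}$ is orthogonal to $\mathcal B$, then $K^\top y$ lies in the range of $\Gamma$. Consequently
$$y-\Theta y\in F,\qquad\Theta y\in\mathbb R^S.\tag{14}$$
Thus the samples in $S$ absorb $h$ of the $k$ key constraints.

The codimension $\ell$ of $\mathcal B$ in $\mathbb R^{S^c}$ is $N-r$ in the first case, and $N-|S|\ge n/10$ in the second. So $\ell\asymp N$. In both cases (2) and (3) give
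$$a_{t_0}=r+\kappa+t_0\le\tfrac34d-\tfrac15s,\qquad qm\ge\tfrac34d-C\varepsilon s;$$
the second case uses $s\ge d/2$. By Lemma 6(b), we can draw a chain that has the volume law given $\mathcal F$ and satisfies $A_{t_0}\subseteq\Omega_j\setminus S$ w.h.p.

**The martingale.** Let $x=(X_j)_{S^c}=(X_j-Y^0_j)_{S^c}$. An orthogonal map of $\mathbb R^{S^c}$ fixing $\mathcal U$, extended by the identity, fixes both $U$ and $W^0_j=Y^0_j-U\Lambda v_j$. Applying it to $K$ rotates $\mathcal K$ and $x$ together. Hence Lemma 3 supplies the hypotheses of Lemma 6(c).

If $h>0$, then $a_t\ge\kappa\gtrsim d$. For a fixed $A$ of size $a_t$, w.h.p. $\|K_A\|^2\lesssim a_t$ and $\|\Gamma^+\|^2\lesssim1/d$. By Lemma 6(a), w.h.p.
$$\|\Theta I_{A_t}\|^2\le Ca_t/d.\tag{15}$$

Stop the martingale $x_t$ at $t_0$, or earlier at the first $t$ where (8), (9) or (15) fails. Let $y$ be the stopped value minus $x$, and put $\xi_j=y-\Theta y$. This vector is centered given $\mathcal F$, and it lies in $F$ by (14). W.h.p. the chain reaches $t_0$, and $X_j+\xi_j$ is then supported on $S\cup A_{t_0}\subseteq\Omega_j$.

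**Bounds.** If no step is taken, then $\xi_j=0$. Otherwise the conditions at $t=\ell$ give $\|x\|^2\lesssim\nu$ and $\|\Theta\|^2\lesssim n/d\lesssim N/s$. If the last step starts at $t$, then (6), (8), (9) and (15) give
$$\|x_{t-1}\|^2\lesssim\frac{\nu N}t,\qquad\|\Theta x_{t-1}\|^2\lesssim\frac{a_t}d\cdot\frac{\nu N}t\lesssim\frac{\nu N}s,$$
because $a_t\le d+t$. Hence $\|\xi_j\|^2\lesssim\nu N/s$.

By (5) and (7)–(9),
$$\mathbb E[yy^\top\mid\mathcal F]\preceq\sum_{t>t_0}\frac{C\nu L\ell}{t^3}\,\mathbb E[\Pi_t\mid\mathcal F]\preceq\frac{C\nu L}sI .$$
The covariance bound follows from $\xi_j\xi_j^\top\preceq2yy^\top+2\Theta yy^\top\Theta^\top$ and $\Theta\Theta^\top\preceq Cp^{-1}I_S$. ∎

### B.5 Proof of Lemma 5

**The noise.** Given $\mathcal F$, the $\xi_j$ are independent. By Lemma 4 and (3), their covariances sum to at most $C(\mu rL/s)I$. Matrix Chernoff gives
$$\|\Xi\|^2\lesssim\mu rL/s+L\nu N/s\lesssim\varepsilon.$$

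Fix a partition $[n_2]=J_1\cup J_2$ with $\sum_{j\in J_a}v_jv_j^\top\succeq I/4$ for $a=1,2$. A random partition has this property by matrix Chernoff. Put $B_a=\sum_{j\in J_a}\xi_jv_j^\top$. Lemma 4 and the last bound in (3) give, for every $D\in\mathbb R^{n\times r}$,
$$\operatorname{Var}\big(\langle B_a,D\rangle\mid\mathcal F\big)\lesssim(\nu L/s)\|D\|_F^2.\tag{16}$$

**The correction.** For each $j$, use Lemma 6(b) to draw a second chain from $(K,\Omega_j)$ and fresh randomness, now with $\mathcal B=\operatorname{span}(U,K)\subseteq\mathbb R^n$. The lemma applies because $k+r+t_0\le d-s/2$. Let $\Pi^{j}$ be the projection of this chain at $t_0$.

Given $K$, the $\Pi^j$ are i.i.d. with mean $\pi P_F$, where $\pi=t_0/N$. W.h.p. the range of $\Pi^j$ lies in $F\cap\mathbb R^{\Omega_j}$. Note that $\nu L/\pi\lesssim\varepsilon$.

On $n\times r$ matrices with columns in $F$, define
$$\mathcal A_a(B)=\sum_{j\in J_a}\Pi^jBv_je_j^\top,\qquad\mathcal L_a(B)=\mathcal A_a^*\mathcal A_a(B)=\mathcal A_a(B)V.$$
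Matrix Chernoff for the summands $\Pi^j\otimes v_jv_j^\top$ gives $\pi/8\preceq\mathcal L_a\preceq2\pi$ w.h.p. Set
$$Z=\mathcal A_2\mathcal L_2^{-1}(B_1)+\mathcal A_1\mathcal L_1^{-1}(B_2).$$
This matrix is supported on $\Omega$, has columns in $F$, and satisfies $ZV=\Xi V$.

**Condition (a).** If $D^\perp=0$, then $P_FD=BV^\top$ for some $B$ with columns in $F$. If $D$ also vanishes on $\Omega$, then $\Pi^jBv_j=\Pi^jD_j=0$ for all $j$. So $\mathcal L_1(B)=0$, and hence $B=0$. Each $D_j$ thus lies in $\operatorname{span}(U,K)$ and vanishes on a set whose determinant in (5) is positive. Therefore $D=0$.

**A Gaussian model.** Given $K$, let $G$ have $r$ independent standard Gaussian columns in $F$, independent of everything else. We claim that w.h.p.
$$\|\mathcal A_2(G)\|^2\lesssim\pi s.\tag{17}$$
Along one chain, let $\chi$ be the largest of the ratios $\|G^\top\Pi_te_i\|^2/(\Pi_t)_{ii}$. Each ratio has law $\chi^2_r$, so $\chi\le C(r+L)$ w.h.p. Also $\chi\le\|G\|^2$ always, and $\|G\|^2\lesssim N$ w.h.p. By Markov's inequality, w.h.p. the conditional probability of $\chi>C(r+L)$ given $(K,G)$ is at most $n_2^{-3}$. Then (5) gives
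$$\mathbb E[\chi\Pi_t\mid K,G]\preceq C(r+L)(t/N)I.$$

For $x\in F$, the martingale of Appendix A.1 is $x_t=(N/t)\Pi_tx$. Summing (7) over $t$ and over the columns of $G$ yields
$$\pi^{-2}\,\mathbb E[\Pi^jGG^\top\Pi^j\mid K,G]\preceq GG^\top+\sum_{t>t_0}\frac{CN^2}{t^3}\,\mathbb E[\chi\Pi_t\mid K,G]\preceq CN\,I .$$
So the conditionally independent matrices $\Pi^jGv_jv_j^\top G^\top\Pi^j$ have means summing to at most $C\pi sI$. Their norms have the laws of $\|v_j\|^2\chi^2_{t_0}$, so w.h.p. all are at most $C\nu s$. Truncate at that level and apply matrix Chernoff. Since $L\nu s\lesssim\pi s$, (17) follows.

By Fubini's theorem, w.h.p. the median of $\|\mathcal A_2(G)\|$ over $G$ alone is $\lesssim\sqrt{\pi s}$.

**The norm of $Z$.** Condition on $\mathcal F$ and on all the randomness of the columns in $J_2$. The matrices $\mathcal A_2\mathcal L_2^{-1}(\xi_jv_j^\top)$, $j\in J_1$, remain independent and centered. Each has norm at most $\sqrt{8/\pi}\,\|\xi_j\|\|v_j\|\lesssim\nu/\pi$.

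By (16), the covariance of their sum is dominated by that of
$$\mathsf G=C\pi^{-1}\sqrt{\nu L/s}\;\mathcal A_2(G),$$
for which $\sigma^2\lesssim\nu L/(\pi s)$. Lemma 7 gives, w.h.p.,
$$\|\mathcal A_2\mathcal L_2^{-1}(B_1)\|\lesssim\sqrt{\frac{\nu L}\pi}+\sqrt{\frac{\nu L^2}{\pi s}}+\frac{\nu L}\pi\lesssim\sqrt\varepsilon .$$
The other term of $Z$ is bounded in the same way. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 2

(i) Suppose $|\Omega_j|<k$. Given $K$, $\Omega$ and all uploads, $R_j$ retains a nondegenerate Gaussian component in $\ker K_{\Omega_j}$. Since $K$ is injective, the conditional law of $\overline M_j$ has no atoms. The success probability is therefore at most $\mathbb P\{\mathrm{Bin}(n,p)\ge k\}^{n_2}$.

By monotonicity, take $d=k+\frac15\sqrt{kL}$. The reverse Chernoff bound [18] states that
$$\mathbb P\{\mathrm{Bin}(n,p)\le(1-\delta)d\}\ge e^{-9\delta^2d}\qquad\text{if }0<p,\delta\le\tfrac12\text{ and }\delta^2d\ge3 .$$
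Choose $\delta=(d-k+1)/d$. For large $n_2$ the conditions hold, and $9\delta^2d\le L/2$. The success probability is thus at most $(1-n_2^{-1/2})^{n_2}\le e^{-\sqrt{n_2}}$.

(ii) The matrix $KR$ has a density on the manifold of rank-$k$ matrices, which has dimension $k(n_1+n_2-k)$. Fix the server's randomness and an $\Omega$ with fewer entries than this. Outside a null set, the restriction of $\mathcal P_\Omega$ to this manifold has locally constant rank, and its fibers have positive dimension. A server without $K$ succeeds on at most one point of each fiber. By Fubini's theorem in local coordinates, its success set is null. ∎

### C.2 Proof of Corollary 2

The upper bounds follow from Theorem 1, or from taking $p=1$ when the right side of (4) exceeds $n$.

A plaintext estimator can draw $K$ and $R$ itself and simulate any server. By [7, Theorem D.1], which adapts [3], if $r\le n/4$, $\mu\le n/r$ and $p\le\min\{\frac12,\frac{\mu rL}{16n}\}$, then every estimator fails on some $\mu$-incoherent rank-$r$ matrix with probability at least $\frac12(1-e^{-\sqrt n/2})$. Hence $d^*\ge\mu rL/16$.

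When $k\ge L$, Theorem 2(i) also gives $d^*\ge k+\frac15\sqrt{kL}$. The three assertions follow. ∎
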